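# Soft Residual Ratio Thresholding and the Capacity of Algebraic Signal Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model order selection (MOS) needs a finite sample price for the complexity of a model. This article determines the worst case price for real signals that lie on an algebraic variety of dimension $d$ and degree $D$ and are observed in white Gaussian noise of variance $\sigma^2$. Such a signal of mean energy $E$ carries at most $\frac d2\log(1+E/(d\sigma^2))+\log D$ nats. This is Shannon's formula for a $d$-dimensional subspace plus $\log D$, and the added term cannot be reduced. The minimax squared error at known $\sigma$ is at most $\sigma^2(d+2\sqrt{d\log D}+2\log D)$. Neither bound requires smoothness or identifiability. The proofs use a soft residual, obtained by adding imaginary noise to the data and fitting the complex variety. Thresholding soft residual ratios controls overestimation at every sample size without knowledge of $\sigma^2$. When $d$ and $\log D$ grow linearly with the sample size, and sublinearly for the preceding model, this rule attains the exact worst case signal to noise ratio (SNR) threshold. Least squares residual ratios can miss that threshold.

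## I. Introduction

Consider an observation $y=\mu+w\in\mathbb R^n$, where $w\sim\mathcal N(0,\sigma^2I_n)$ and $\sigma^2$ is unknown. Let $\{0\}=M_0\subset M_1\subset\dots\subset M_p\subset\mathbb R^n$ be closed sets with $\mu\in M_p$. The model order is $k_0=\min\{k:\mu\in M_k\}$.

When the $M_k$ are subspaces, Kallummil and Kalyani [1] estimate $k_0$ by residual ratio thresholding (RRT). Their rule compares $RSS_k/RSS_{k-1}$ with Beta quantiles, where $RSS_k=\operatorname{dist}(y,M_k)^2$. They left the extension to nonlinear models open. The obstacle is that a nonlinear fit has no fixed number of degrees of freedom: it can absorb much more noise than its dimension suggests, or much less.

We treat *algebraic models*, in which each $M_k$, $k\ge1$, lies in a complex variety $V_k\subset\mathbb C^n$ of dimension $d_k$ and degree $D_k$. Examples include the following.

- A union of $D$ subspaces of dimension $d$, as in sparse regression, has degree $D$.
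- The image of a polynomial map of degree $r$ lies in a variety with $D\le r^d$, where $d$ is the dimension of the image (Bézout's theorem). This covers low rank matrices, low rank tensors and polynomial networks.
- Sums of $k<n/2$ uniformly sampled exponentials lie in a Hankel variety with $d=2k$ and $D=\binom{n-k}{k}$.

### A. Notations used

A *variety* $V$ is an algebraic subset of $\mathbb C^n$ whose irreducible components all have the same dimension $d$, with $1\le d<n$. Its codimension is $c=n-d$. Its degree $D$ is the number of points in which it meets a generic affine subspace of dimension $c$. Translations and dilations preserve $d$ and $D$.

We identify $\mathbb C^n$ with Euclidean $\mathbb R^{2n}$. Integrals over $V$ use $2d$-dimensional volume. At a regular point $z$, $P_z$ is the orthogonal projection onto the tangent space and $P_z^\perp=I-P_z$. The vectors $g,g'$ are independent $\mathcal N(0,I_n)$. Logarithms are natural. The probabilities of overestimation, underestimation and correct selection are $\mathbb P_{\mathcal O}$, $\mathbb P_{\mathcal U}$ and $PCS$.

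### B. Prior art on nonlinear MOS

The penalty $\frac d2\log n$ describes regular models asymptotically [2], and singular models have their own asymptotics [3], [4]. Asymptotic tests and consistent rules for nonlinear regression appear in [5], [6]. Dimension also governs the high SNR limit of the mean squared error [7]. These results do not give bounds that are uniform over signals at a given noise level.

Finite sample results are available for finite or countable lists of subspaces [8], [9]. In particular, Leung and Barron [8] obtain the risk $\sigma^2(d+4\log D)$ for $D$ subspaces of dimension $d$.

For general varieties, the closest results known to us are geometric. Lotz [10] and Basu and Lerario [11] bound the volumes of their neighbourhoods. Zhang and Kileel [12] bound their metric entropy by $d\log(1/\varepsilon)+\log K+O(d\log n)$, where $K$ bounds the number of components of affine sections. Information bounds deduced from this inherit the term $d\log n$.

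Several ideas used below come from elsewhere.

- Lemma 2 builds on the monotonicity formulas of Huisken [13] and Zhu [14].
- Klartag [15] bounded from below the complex Gaussian measure of neighbourhoods of fibres of holomorphic maps. Theorem 1(b) is an inequality in that direction for real noise, where the direct analogue is false.
- Imaginary noise was used by Stefanski [16] to remove bias in measurement error models.

### C. Contribution of this article

The main result is that every random vector $X$ with values in $V\cap\mathbb R^n$ and finite second moment, independent of $w$, satisfies

$$I(X;X+w)\le\frac d2\log\Big(1+\frac{\mathbb E\|X-\mathbb EX\|^2}{d\sigma^2}\Big)+\log D.\tag{1}$$

For a union of $D$ subspaces, (1) follows by revealing which subspace contains $X$. An irreducible curved variety offers no such label, yet it obeys the same bound.

Section II introduces the soft residual and bounds it from both sides. Section III deduces (1), an explicit universal code and the minimax risk bound. Section IV presents soft RRT and its SNR threshold.

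## II. Behaviour of soft residuals

We use the following classical facts [17], [18].

**Lemma 1.** A variety $V$ has these properties.

a) Its volume in any ball of radius $r$ is at most $D\pi^dr^{2d}/d!$. If the centre lies on $V$, the volume is at least $\pi^dr^{2d}/d!$.

b) For every smooth compactly supported vector field $\xi$ on $\mathbb R^{2n}$, $\int_V\operatorname{tr}(P_z\nabla\xi)=0$. In particular, the regular part of $V$ has zero mean curvature.

**Lemma 2.** For $m\in\mathbb C^n$, $a>0$ and $\sigma,v\ge0$,

$$\mathbb E\exp\Big(-\frac{\operatorname{dist}(m+\sigma g'+i\sqrt v\,g,V)^2}{2a}\Big)\le D\Big(1+\frac{\sigma^2}a\Big)^{-c/2}\Big(1+\frac va\Big)^{-c/2}.$$

The proof is in Appendix A.

For $y\in\mathbb R^n$, a trial variance $v>0$ and $\lambda>0$, define the *soft residual*

$$S(y;v,\lambda)=-\frac{2v}{\lambda}\log\Big[(1+\lambda)^{c/2}\,\mathbb E_g\exp\Big(-\frac{\lambda\operatorname{dist}(y+i\sqrt v\,g,V)^2}{2v}\Big)\Big].\tag{2}$$

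If $V$ is the complexification of a real subspace, the squared distance in (2) equals $RSS+v\chi^2_c$. Then $S=RSS$ for all $v$ and $\lambda$. In general, $S$ retains the $c$ residual degrees of freedom of a linear model in the following sense.

**Theorem 1.** Let $y\sim\mathcal N(\mu,\sigma^2I_n)$ and $\lambda>0$.

a) For every $\mu\in\mathbb R^n$ and $v>0$,
$$\mathbb E\,e^{-\lambda S(y;v,\lambda)/(2v)}\le D(1+\lambda\sigma^2/v)^{-c/2}.$$

b) For every $\mu\in V\cap\mathbb R^n$, regular or singular,
$$\mathbb E\,S(y;\sigma^2,\lambda)\le c\sigma^2 .$$
Moreover, for every $t>0$,
$$\mathbb P\big(S(y;\sigma^2,\lambda)>\sigma^2(c+8\sqrt{ct}+12t)\big)\le e^{-t}.$$

Part a) is Lemma 2 with $a=v/\lambda$. Part b), the key step of the article, is proved in Appendix B.

*Remark 1.* Part b) fails for the least squares residual. A sphere of radius $\varepsilon$ in a $(d+1)$-dimensional subspace has dimension $d$ and degree 2, but $\mathbb E\,RSS\to n\sigma^2$ as $\varepsilon\to0$. The real sphere is too small to absorb any noise. Its complexification is unbounded, and the imaginary noise in (2) lets the fit use it.

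## III. Information and risk in algebraic models

### A. Description length and capacity

**Theorem 2.** Let $\tau>0$, $\lambda=\tau/(1+\tau)$ and

$$q(y)=\frac{(1+\tau)^{-d/2}}{D(2\pi\sigma^2)^{n/2}}\exp\Big(-\frac{\lambda S(y;\sigma^2,\lambda)+(1-\lambda)\|y\|^2}{2\sigma^2}\Big).$$

Then $\int q\le1$. For every $\mu\in V\cap\mathbb R^n$, the density $f_\mu$ of $\mathcal N(\mu,\sigma^2I_n)$ satisfies

$$\int f_\mu\log\frac{f_\mu}q\le\frac d2\log(1+\tau)+\frac{\|\mu\|^2/\sigma^2-d\tau}{2(1+\tau)}+\log D.\tag{3}$$

Consequently, (1) holds.

*Proof.* Rescale so that $\sigma=1$. Theorem 1(a), with mean zero, variance $1/(1-\lambda)$ and $v=1$, gives

$$\int q\le(1-\lambda)^{-c/2}\Big(1+\frac\lambda{1-\lambda}\Big)^{-c/2}=1.$$

By Theorem 1(b), the left side of (3) is at most

$$\log D+\frac d2\log(1+\tau)+\frac{\lambda c+(1-\lambda)(\|\mu\|^2+n)-n}{2},$$

which equals the right side.

For (1), translate $V$ so that $\mathbb EX=0$, and discard the trivial case $X=0$. Since $\int q\le1$, the mutual information is at most the average of the left side of (3) over $\mu=X$. Now take $\tau=\mathbb E\|X\|^2/d$. ∎

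*Remark 2.* For a real subspace, $q$ is the marginal density under Zellner's $g$-prior and (3) is an equality. Thus the linear description length penalty is valid, in expectation, for every algebraic model once $\log D$ is added.

*Remark 3.* The term $\log D$ is optimal for every $d$ and $D$. Choose $J$ uniformly among $D$ distinct real subspaces of dimension $d$, and let $X$ be standard Gaussian on subspace $J$. Then
$$I(X;X+w)=\tfrac d2\log(1+\sigma^{-2})+I(J;X+w),$$
and the last term tends to $\log D$ as $\sigma\to0$.

### B. Bounds without an energy constraint

**Theorem 3.** a) Let $X$ be as in (1) and independent of $g$, and put $\mathcal I(t)=I(X;\sqrt tX+g)$. For $0<t_1<t_2$,
$$\mathcal I(t_2)-\mathcal I(t_1)\le\frac d2\log\frac{t_2}{t_1}+\log D.$$

b) For each known $\sigma$ there is an estimator $\hat\mu(y)$ with values in $\mathbb R^n$ such that
$$\sup_{\mu\in V\cap\mathbb R^n}\mathbb E\|\hat\mu-\mu\|^2\le\sigma^2\big(d+2\sqrt{d\log D}+2\log D\big).$$

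The proof is in Appendix C.

The coefficient of $d$ in b) is attained by subspaces. The coefficient of $\log D$ is attained asymptotically by the union of the $n$ coordinate axes, whose minimax risk is $(2+o(1))\sigma^2\log n$ [19].

## IV. Soft residual ratio thresholding based MOS

For $0<\delta<1$, define

$$\Phi_\delta(s)=\log(1+s)-\delta\log(1+s/\delta),\qquad s\ge0.$$

Its derivative is $s(1-\delta)/[(1+s)(\delta+s)]$, so it increases strictly from $0$ to $\infty$.

Fix $0<\alpha<1$, and put

$$\ell=8\sqrt{n\log(2/\alpha)}+12\log(2/\alpha),\qquad\mathcal G=\{e^{j\alpha/n}:j\in\mathbb Z\}.$$

Define $s_k$ and $\lambda_k$ by

$$n\Phi_{d_k/n}(s_k)=2\log\frac{4n^2pD_k}{\alpha^2}+\ell,\qquad\lambda_k=\frac{ns_k}{d_k+ns_k}.\tag{4}$$

Let $S_k$ be the soft residual of $V_k$. The smallest noise variance on the grid that model $k$ can explain is

$$\tilde v_k=\inf\{v\in\mathcal G:S_k(y;v,\lambda_k)\le(n-d_k+\ell)v\},$$

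with $\inf\emptyset=\infty$. Soft RRT selects

$$\hat k=\max\Big\{k\ge1:\frac{n\tilde v_k}{RSS_{k-1}}\le\frac1{1+s_k}\Big\},\tag{5}$$

with $\hat k=0$ if no index qualifies. The thresholds depend on a model only through its dimension and degree.

### A. Finite sample behaviour and the meaning of $\alpha$

**Theorem 4.** For every nested family of algebraic models, every $\mu\in M_p$ and every $\sigma>0$, rule (5) satisfies $\mathbb P_{\mathcal O}\le\alpha$. If $k_0\ge1$, then

$$\mathbb P_{\mathcal U}\le\alpha+\mathbb P\big(RSS_{k_0-1}<(n+2)(1+s_{k_0})\sigma^2\big).$$

The proof is in Appendix D.

Write $\Delta=\operatorname{dist}(\mu,M_{k_0-1})>0$. As $\sigma\to0$, $RSS_{k_0-1}\to\Delta^2$ in probability. Hence $\liminf_{\sigma\to0}PCS\ge1-2\alpha$, even when $d_{k_0}=n-1$.

### B. Large sample consistency and the exact threshold

**Theorem 5.** Fix $0<\delta<1$ and $\rho>0$, and let $s^*$ solve $\Phi_\delta(s^*)=2\rho$. Consider sequences of algebraic models with $n\to\infty$.

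a) Suppose that $k_0\ge1$, $d_{k_0}/n\to\delta$ and $(\log D_{k_0})/n\to\rho$. Suppose also that $k_0=1$ or $d_{k_0-1}+\log D_{k_0-1}=o(n)$. Let $\alpha\to0$ with $\log(p/\alpha)=o(n)$. If
$$\liminf\frac{\Delta^2}{n\sigma^2}>s^*,$$
then soft RRT has $PCS\to1$.

b) Let $0<s<s^*$. There are models with $p=1$, $d_1/n\to\delta$ and $(\log D_1)/n\to\rho$ on which every rule that does not know $\sigma$ satisfies
$$\sup_{\sigma}\mathbb P_{0,\sigma}(\hat k\ne0)+\sup_{\sigma,\ \mu\in M_1:\ \|\mu\|^2\ge sn\sigma^2}\mathbb P_{\mu,\sigma}(\hat k\ne1)\ge1-o(1).$$

c) Let $s^*<s<(s^*+\delta)/(1-\delta)$, and fix $\alpha$. There are models with $p=1$ and the same limits, and signals with $\|\mu\|^2=sn\sigma^2$, for which the following holds. Every level $\alpha$ test of $\mu=0$ that rejects when $RSS_1/RSS_0$ falls below a threshold has power at most $\alpha+o(1)$.

The proof is in Appendix E.

*Remark 4.* The equation for $s^*$ reads
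$$\tfrac12\log(1+s^*)=\tfrac\delta2\log(1+s^*/\delta)+\rho.$$
The threshold is therefore the SNR at which the capacity of the unconstrained channel overtakes the bound (1). Below it, a model can imitate white noise of a larger variance.

## V. Conclusions and directions of future research

In white Gaussian noise, an algebraic model of degree $D$ carries at most $\log D$ more nats than a linear model of the same dimension and energy. The soft residual behind this bound extends RRT to all algebraic models, with the best worst case threshold under the conditions of Theorem 5.

The results are statistical, and no efficient algorithm is claimed. Evaluating (2) requires global least squares over a complex variety, and the finite sample constants in (4) are conservative. We have not determined the threshold when two consecutive models both have complexity proportional to $n$. We also do not know whether the risk bound can be improved to $\sigma^2(d+O(\log D))$, as it can for unions of subspaces [8].

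## Appendix A: Proof of Lemma 2

Let $\Pi$ and $\Pi'$ be the projections of $\mathbb C^n$ onto $\mathbb R^n$ and $i\mathbb R^n$. Multiplication by $i$ commutes with $P_z^\perp$ and conjugates $\Pi$ to $\Pi'$. Since $\operatorname{tr}P_z^\perp=2c$,

$$\operatorname{tr}(\Pi P_z^\perp)=\operatorname{tr}(\Pi'P_z^\perp)=c.\tag{6}$$

Define

$$F(m;a,b)=\frac{1}{(2\pi)^{d}(ab)^{d/2}}\int_V\exp\Big(-\frac{\|\mathrm{Re}(z-m)\|^2}{2a}-\frac{\|\mathrm{Im}(z-m)\|^2}{2b}\Big).$$

Fix $a,b\ge0$ and $h\in\mathbb C^n$. For $t>0$, let $u_t$ be the Gaussian density on $\mathbb R^{2n}$ with mean $m+th$, variance $a+t$ in the real coordinates and variance $b+t$ in the imaginary ones. Then $\partial_tu_t=\operatorname{div}\xi$, where $\xi=\frac12\nabla u_t-u_th$.

By the volume bound in Lemma 1(a), Lemma 1(b) extends to this rapidly decaying field. Only the normal part of the divergence survives integration. Using (6),

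$$\frac{d}{dt}\int_Vu_t=\int_Vu_t\Big[\frac12\|P^\perp\nabla\log u_t\|^2-\langle h,P^\perp\nabla\log u_t\rangle-\frac c{2(a+t)}-\frac c{2(b+t)}\Big].$$

The first two terms in brackets sum to at least $-\|h\|^2/2$. Also,
$$F(m+th;a+t,b+t)=(2\pi)^c[(a+t)(b+t)]^{c/2}\int_Vu_t.$$
It follows that

$$t\mapsto e^{t\|h\|^2/2}F(m+th;a+t,b+t)\quad\text{is nondecreasing.}\tag{7}$$

*Upper bound on $F$.* Lemma 1(a) gives
$$F(m;a+t,b+t)\le D\,\frac{(\max(a,b)+t)^d}{[(a+t)(b+t)]^{d/2}},$$
which tends to $D$ as $t\to\infty$. Taking $h=0$ in (7) yields $F(m;a,b)\le D$.

*Lower bound on $F$* (the static case of [14, Theorem 2.2]). Let $z_0\in V$ and $h=(m-z_0)/a$. For every $\varepsilon>0$,
$$\|z-z_0-th\|^2\le(1+\varepsilon)\|z-z_0\|^2+(1+1/\varepsilon)t^2\|h\|^2.$$
With Lemma 1(a), this gives $\liminf_{t\to0}F(z_0+th;t,t)\ge1$. Apply (7) with initial centre $z_0$ and zero initial variances, up to time $a$. Optimizing over $z_0$ gives

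$$F(m;a,a)\ge e^{-\operatorname{dist}(m,V)^2/(2a)}.$$

The expectation in the lemma is thus at most $\mathbb EF(m+\sigma g'+i\sqrt vg;a,a)$. By Gaussian convolution, this equals

$$(1+\sigma^2/a)^{-c/2}(1+v/a)^{-c/2}F(m;a+\sigma^2,a+v).$$

The upper bound on $F$ completes the proof. ∎

## Appendix B: Proof of Theorem 1(b)

Rescale so that $\sigma=1$, and write $S=S(y;1,\lambda)$. Assume first that $\mu$ is a regular point. We construct a point that follows the noise while staying on $V$, and then steer the imaginary noise towards it.

**Step 1: a martingale on $V$.** Let $B=B^r+iB^i$, where $B^r$ and $B^i$ are independent standard Brownian motions in $\mathbb R^n$. Take $y=\mu+B^r_1$.

On the regular part of $V$, solve the Stratonovich equation $dZ=P_Z\circ dB$ with $Z_0=\mu$. Its Itô correction is half the mean curvature vector [20], which vanishes. Thus $dZ=P_Z\,dB$ up to the lifetime of $Z$.

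This lifetime is infinite. Indeed, the coefficients are bounded, so at a finite lifetime $Z$ would converge to a singular point of $V$. Choose a polynomial $f$ that vanishes on the singular set but not at $\mu$. Since $P_z$ is complex linear, $f(Z)$ is a conformal local martingale, that is, a time changed planar Brownian motion. Planar Brownian motion neither hits zero nor converges at infinite time. Hence $f(Z)$ cannot converge to zero.

Define real martingales $R$ and $Q$ by

$$R_t+iQ_t=\mu+B_t-Z_t=\int_0^tP_Z^\perp\,dB.$$

By (6), the covariance rate of each has trace $c$. In particular,

$$\|R_1\|^2=c+2\int_0^1\langle R,dR\rangle.\tag{8}$$

**Step 2: steering the imaginary noise.** Put $T=1+1/\lambda$ and

$$A_t=\int_0^t\frac{dQ_r}{T-r},\qquad 0\le t\le 1.$$

Then $Q_t-\int_0^tA_r\,dr=(T-t)A_t$. Since $T-1=1/\lambda$,

$$y+i\Big(B_1^i-\int_0^1A_t\,dt\Big)-Z_1=R_1+iA_1/\lambda.\tag{9}$$

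Itô's formula for $(T-t)\|A_t\|^2$ gives

$$\frac{\|A_1\|^2}\lambda+\int_0^1\|A_t\|^2dt=c\log(1+\lambda)+2\int_0^1\langle A,dQ\rangle.\tag{10}$$

We use one half of the Boué–Dupuis formula [21], [22]. If $\beta$ is a Brownian motion, $u$ is progressively measurable with $\mathbb E\int_0^1\|u\|^2<\infty$, and $\varphi\ge0$ is measurable, then

$$-\log\mathbb Ee^{-\varphi(\beta_1)}\le\mathbb E\Big[\varphi\Big(\beta_1+\int_0^1u\Big)+\frac12\int_0^1\|u\|^2\Big].$$

Conditionally on the whole path $B^r$, the process $B^i$ is still a Brownian motion and $A$ is adapted. Apply the formula conditionally, with $\beta=B^i$, $u=-A$ and $\varphi(x)=\frac\lambda2\operatorname{dist}(y+ix,V)^2$. As $Z_1\in V$, (2) and (9) give

$$\lambda S+c\log(1+\lambda)\le\mathbb E\Big[\lambda\|R_1\|^2+\frac{\|A_1\|^2}\lambda+\int_0^1\|A_t\|^2dt\ \Big|\ B^r\Big].$$

Substitute (8) and (10). The logarithms cancel, leaving

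$$S\le c+\mathbb E[W\mid B^r],\qquad W=2\int_0^1\langle\zeta,P_Z^\perp dB\rangle,\qquad\zeta=R+iA/\lambda.\tag{11}$$

The variable $W$ is square integrable and has mean zero. Hence $\mathbb ES\le c$.

**Step 3: exponential moments.** Since $\lambda(T-t)\ge1$, the covariance rate of $\zeta$ is at most $I_{2n}$ and has trace at most $2c$. Fix $r\le1$ and $0<\eta<1$, and put $\kappa_t=1-\eta(r-t)$. By Itô's formula,
$$\kappa_t^{-c}\exp\big(\eta\|\zeta_t\|^2/(2\kappa_t)\big)$$
is a nonnegative local supermartingale on $[0,r]$. Therefore $\mathbb Ee^{\eta\|\zeta_r\|^2/2}\le(1-\eta)^{-c}$.

The quadratic variation of the integral $W$ satisfies $\langle W\rangle\le4\int_0^1\|\zeta\|^2$. For $0<\theta<1/4$, (11), Jensen's inequality and Cauchy–Schwarz give

$$\mathbb Ee^{\theta(S-c)}\le\mathbb Ee^{\theta W}\le\big(\mathbb Ee^{2\theta W-2\theta^2\langle W\rangle}\big)^{1/2}\big(\mathbb Ee^{2\theta^2\langle W\rangle}\big)^{1/2}\le(1-16\theta^2)^{-c/2}.\tag{12}$$

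In the last step, the first factor is at most one. The second is bounded by Jensen's inequality in time, with $\eta=16\theta^2$.

**Step 4: singular points and the tail.** If $\mu$ is singular, take regular points $z_j\to\mu$ of $V$. Then $\mu$ is a regular point of $V+\mu-z_j$. The soft residuals of these varieties converge pointwise to $S$ and are all at least $-(c/\lambda)\log(1+\lambda)$. Fatou's lemma extends both $\mathbb ES\le c$ and the bound (12) on $\mathbb Ee^{\theta(S-c)}$ to $\mu$.

Finally, take $\theta=\min\{\sqrt{t/(16c)},1/6\}$. The right side of (12) is at most $e^{16\theta^2c}\le e^t$, while $\theta(8\sqrt{ct}+12t)\ge2t$. Markov's inequality gives the tail bound. ∎

## Appendix C: Proof of Theorem 3

Let $Y_t=tX+\beta_t$, with $\beta$ an independent Brownian motion, and let
$$m(t)=\mathbb E\|X-\mathbb E[X\mid Y_t]\|^2.$$
Then $m$ is nonincreasing and $\mathcal I'=m/2$ [23].

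a) For $t<t_2$, sufficiency and the chain rule give
$$\mathcal I(t_2)-\mathcal I(t)=I(X;Y_{t_2}-Y_t\mid Y_t).$$
Every posterior law of $X$ is supported on $V\cap\mathbb R^n$. Applying (1) to it, and then Jensen's inequality, gives

$$\mathcal I(t_2)-\mathcal I(t)\le\log D+\frac d2\log\Big(1+\frac{(t_2-t)m(t)}d\Big).$$

Put $\psi(t)=\exp\{-\frac2d[\mathcal I(t_2)-\mathcal I(t)-\log D]\}$, so that $\psi'=\psi m/d$. The inequality becomes $1-\psi\le(t_2-t)\psi'$. Hence $(1-\psi(t))/(t_2-t)$ is nonincreasing. Its value at $t=0$ is at most $1/t_2$. This gives $\psi(t_1)\ge t_1/t_2$, which is a).

b) Take $\sigma=1$ and $L=\log D$. For $0<u<1$, part a) gives

$$u\,m(1)\le2L-d\log(1-u)\le2L+du+\frac{du^2}{2(1-u)}.$$

With $x=u/(1-u)$, this reads $m(1)\le d+2L+2L/x+dx/2$. Taking the infimum over $x>0$ shows that every finitely supported prior has Bayes risk at most $r=d+2\sqrt{dL}+2L$.

By the minimax theorem for finite parameter sets, every finite set of signals admits an estimator with maximal risk at most $r+\varepsilon$, for each $\varepsilon>0$. Fix one signal $\mu_0$. The estimators with risk at most $r+\varepsilon$ at both $\mu_0$ and $\mu$ form a bounded convex subset of $L^2(f_{\mu_0})$. It is closed by Fatou's lemma, and hence weakly compact. As $\mu$ and $\varepsilon$ vary, these sets have the finite intersection property. Any common element proves b). ∎

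## Appendix D: Proof of Theorem 4

*Overestimation.* Rescale so that $\sigma=1$. The grid remains geometric, with the same ratio. Fix $k>k_0$ and drop the subscript $k$.

Since $\mu\in M_{k-1}$, we have $RSS_{k-1}\le\|w\|^2$. If $k$ qualifies in (5), then almost surely, for some grid point $v$, the event

$$E_v=\{S(y;v,\lambda)\le(c+\ell)v,\ \ \|w\|^2\ge n(1+s)v\}$$

occurs. For $0<u\le1$, multiplying the density of $w$ by $e^{(1-u)\|w\|^2/2}$ gives $u^{-n/2}$ times the $\mathcal N(0,I_n/u)$ density. Markov's inequality and Theorem 1(a) therefore yield

$$\mathbb P(E_v)\le D\,e^{\lambda(c+\ell)/2-(1-u)n(1+s)v/2}\,u^{-d/2}(u+\lambda/v)^{-c/2}.\tag{13}$$

Put $b=\alpha^2/(4n^2p)$. By (4), $b=De^{\ell/2-n\Phi_{d/n}(s)/2}$.

**Case 1: $v\ge1-\lambda$.** Choose $u=(1-\lambda)/v$ and put $x=(1+s)v$. Since $\lambda c+(1-\lambda)n(1+s)=n$, the right side of (13) is at most $b(xe^{1-x})^{n/2}\le b\,xe^{1-x}$. The function $xe^{1-x}$ is unimodal, has maximum one, and has integral $e$ against $dx/x$. These grid points thus contribute at most $b(1+en/\alpha)$.

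**Case 2: $v<1-\lambda$.** Choose $u=1$. The bound (13) is then proportional to $(v/(v+\lambda))^{c/2}$, and by Case 1 it is at most $b$ at $v=1-\lambda$. Hence

$$\mathbb P(E_v)\le b\Big(\frac v{(v+\lambda)(1-\lambda)}\Big)^{c/2}\le b\Big(\frac v{\lambda(1-\lambda)}\Big)^{1/2},$$

where we used that the first base is at most one and $c\ge1$. Equation (4) and $\Phi_\delta(s)\le s$ imply $ns\ge1$, so $\lambda\ge1/n$. Summing the geometric series gives at most $b\sqrt n(1+2n/\alpha)$.

As $n\ge2$, the two contributions total at most $4n^2b/\alpha=\alpha/p$. A union bound over $k$ gives $\mathbb P_{\mathcal O}\le\alpha$.

*Underestimation.* Choose $v\in\mathcal G$ with $\sigma^2\le v\le\sigma^2e^{\alpha/n}$. Under $\mathcal N(\mu,vI_n)$, Theorem 1(b) shows that $\tilde v_{k_0}>v$ has probability at most $\alpha/2$.

The Kullback–Leibler divergence of $\mathcal N(\mu,\sigma^2I_n)$ from this law is at most $\alpha^2/(4n)$. By Pinsker's inequality, their total variation distance is at most $\alpha/4$. So with probability at least $1-\alpha$,
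$$n\tilde v_{k_0}\le nv\le(n+2)\sigma^2.$$
On this event, $k_0$ qualifies in (5) whenever $RSS_{k_0-1}\ge(n+2)(1+s_{k_0})\sigma^2$. ∎

## Appendix E: Proof of Theorem 5

**a)** Take $\sigma=1$. Equation (4) gives $s_{k_0}\to s^*$. If $k_0=1$, let $V_0$ be any line through the origin.

Fix $0<\theta<1$. For $z\in M_{k_0-1}-\mu$,

$$\|w-z\|^2=\|w\|^2+(1-\theta)\|z\|^2-\theta^{-1}\big(\|w\|^2-\|w-\theta z\|^2\big).\tag{14}$$

The variety $V'=\theta(V_{k_0-1}-\mu)$ has codimension $n-o(n)$ and degree $e^{o(n)}$. Lemma 2 with $v=0$ gives, for fixed $a,\varepsilon>0$,

$$\mathbb P\big(\operatorname{dist}(w,V')^2\le(1-\varepsilon)n\big)\le\exp\Big(\frac n2\Big[\frac{1-\varepsilon}a-\log\Big(1+\frac1a\Big)\Big]+o(n)\Big).$$

This tends to zero if $a$ is large enough. Since $\|w\|^2=n+o_P(n)$, (14) implies
$$RSS_{k_0-1}\ge n+(1-\theta)\Delta^2-o_P(n).$$
Choose $\theta$ small and apply Theorem 4.

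**b)** We use a soft covering argument, as in [24]. Fix $s'\in(s,s^*)$, and put $\tau=s'/\delta$, $d=\lfloor\delta n\rfloor$ and $D=\lceil e^{\rho n}\rceil$. Let $H_1,\dots,H_D$ be projections onto independent uniformly distributed real subspaces of dimension $d$. Let $M_1=U$ be the union of these subspaces.

Under the alternative, draw $J$ uniformly and set $\mu=\sigma\sqrt\tau H_Jg'$. Then $\|\mu\|^2\ge sn\sigma^2$ with probability tending to one. Given $H_J=H$, the direction $\omega=y/\|y\|$ has density

$$f_H(\omega)=(1+\tau)^{-d/2}\big(\omega^T(I+\tau H)^{-1}\omega\big)^{-n/2}$$

with respect to the uniform law. Under this density, the quadratic form tends to $1/(1+s')$ in probability. Thus $n^{-1}\log f_H\to\Phi_\delta(s')/2<\rho$.

Take $K=e^{n\rho'}$ with $\Phi_\delta(s')/2<\rho'<\rho$. By rotation invariance, for every $\omega$,
$$\mathbb E_Hf_H(\omega)=1,\qquad\mathbb E_H\big[f_H(\omega)1\{f_H(\omega)>K\}\big]=\varepsilon_n\to0.$$
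Truncate at $K$ and bound the variance of the truncated average. This gives

$$\mathbb E\Big|\frac1D\sum_{j=1}^Df_{H_j}(\omega)-1\Big|\le2\varepsilon_n+\sqrt{K/D}\to0.$$

We can therefore fix distinct subspaces for which the direction of $y$ is within $o(1)$ of uniform in total variation. Under $\mu=0$ it is exactly uniform.

Now draw $\log\sigma$ uniformly from $[-N,N]$ under both hypotheses. In each case, the joint law of $(\log\|y\|,\omega)$ is within
$$\mathbb E\min\Big\{1,\frac{|\log(\|y\|/\sigma)|}{2N}\Big\}$$
in total variation of the product of this uniform law and the law of $\omega$. Let $N$ grow fast enough with $n$. The two mixture laws of $y$ are then at total variation distance $o(1)$, which proves b).

**c)** Choose $s'\in(0,s^*)$ with $(1-\delta)/(1+s')<1/(1+s)$, and take $U$ as constructed above for this $s'$. Put $r_U=\operatorname{dist}(y,U)^2/\|y\|^2$. Under the alternative of part b),
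$$r_U\le\frac{1-\delta}{1+s'}+o_P(1).$$
By the total variation bound, the same holds when the direction of $y$ is uniform.

Let $M_1=U\cup\Lambda$, where $\Lambda$ is a uniformly distributed line through the origin. In suitable orthonormal coordinates, $\Lambda$ is the real locus of the quadric
$$z_2^2+\dots+z_{d+1}^2=0,\qquad z_j=0\ \ (j>d+1),$$
which has dimension $d$. So the degree increases only by two.

Take $\mu\in\Lambda$ with $\|\mu\|^2=sn\sigma^2$ and a random sign. Then $\operatorname{dist}(y,\Lambda)^2/\|y\|^2\to1/(1+s)$ in probability. Averaged over $\mu$, the direction of $y$ is uniform. Hence $RSS_1/RSS_0=r_U$ with probability tending to one, and $r_U$ has its null law.

That law is continuous. Let $\gamma$ be the largest number with $\mathbb P_0(r_U\le\gamma)=\alpha$. Since $RSS_1/RSS_0\le r_U$, every level $\alpha$ threshold is at most $\gamma$, whatever $\Lambda$ is. The averaged power at threshold $\gamma$ is $\alpha+o(1)$. Some choice of $\mu$, and with it $\Lambda$, has power no greater than this average. ∎
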